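# THE EXACT LOSS IN NONLINEAR FENCHEL DUALITY ON HILBERT SPACE, FOR CONJUGATES OF QUADRATIC TYPE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Fenchel duality, sandwich theorem, mean value inequality, essential spectrum, strongly indefinite functional.

## 1. INTRODUCTION

This paper determines, for a class of convex functions that includes the positive definite quadratics, exactly how much of the following theorem of Lewis and Ralph survives in Hilbert space. Throughout, $H$ is a real separable Hilbert space, $\partial$ is the Clarke generalized gradient [1], and $\phi,\psi:H\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex. A *separator* is a globally Lipschitz function $\theta:H\to\mathbb R$ with $\phi\ge\theta\ge-\psi$. We write
$$\Phi(\xi)=\phi^*(\xi),\qquad \Psi(\xi)=\psi^*(-\xi),\qquad \partial\theta(H)=\bigcup_{c\in H}\partial\theta(c).$$

**THEOREM 1** [2, theorem 8]. If $H$ is finite-dimensional and $\Phi$ and $\Psi$ are finite, then every separator $\theta$ has some $\xi\in\partial\theta(H)$ with
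$$\Phi(\xi)+\Psi(\xi)\le0. \tag{1}$$

Our result needs three definitions. A map is *tame* if it is $C^\infty$ and each of its derivatives of positive order is bounded on the whole space. Two bounded sequences $(\xi_n)$ and $(\eta_n)$ in $H$ form an *admissible pair* if
$$\xi_n-\eta_n\to0\ \text{ weakly},\qquad \limsup_n\,[\Phi(\xi_n)+\Psi(\eta_n)]\le0 .$$
A function $G:H\to\mathbb R$ is *of quadratic type* if, for all $R,\varepsilon>0$, there are finitely many continuous polynomials $\pi_i$ of degree at most two such that
$$\|\xi\|,\|\xi'\|\le R\ \text{ and }\ \max_i|\pi_i(\xi)-\pi_i(\xi')|\le1\quad\Longrightarrow\quad|G(\xi)-G(\xi')|\le\varepsilon .$$

**THEOREM 2.** Suppose that $\Phi$ and $\Psi$ are of quadratic type, and that $\Phi(u_0)+\Psi(u_0)<0$ for some $u_0$. Then for every convex function $G$ of quadratic type,
$$\sup_{\theta}\ \inf_{\xi\in\partial\theta(H)}G(\xi)=\sup_{(\xi_n),(\eta_n)}\ \liminf_n\,\min\{G(\xi_n),G(\eta_n)\}, \tag{2}$$
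where the suprema run over all separators and all admissible pairs. The left side is unchanged if only tame separators are allowed.

Quadratic type is a degree-two version of the polynomial continuity of [3]. Such functions are uniformly continuous and bounded on balls, and any continuous function of finitely many of them is again of quadratic type. Examples include continuous quadratics, support functions of ellipsoids and of compact sets, and all continuous functions on $\mathbb R^m$.

In finite dimensions the right side of (2) is just the supremum of $G$ over the solutions of (1). In infinite dimensions the two conjugates may be evaluated at different gradients, which agree only in the weak limit. Theorem 2 says that no convex test of quadratic type can extract more than this. For quadratic bounds the loss has a closed form.

**COROLLARY 3.** Let $H$ be infinite-dimensional, let $A$ and $B$ be bounded, positive, invertible self-adjoint operators, and let $k>0$. Put
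$$\phi(x)=k+\tfrac12\langle Ax,x\rangle,\qquad \psi(x)=k+\tfrac12\langle Bx,x\rangle .$$
If $d$ is the diameter of the essential spectrum of $(A+B)^{-1}B$, then $0\le d<1$ and
$$\sup_\theta\ \inf_{\xi\in\partial\theta(H)}[\Phi(\xi)+\Psi(\xi)]=\frac{2kd}{1-d},$$
whether $\theta$ runs over all separators or over the tame ones. In particular, (1) can be met to within any $\varepsilon>0$, for every separator, if and only if $B-\lambda A$ is compact for some $\lambda>0$.

For an illustration, fix $0<t\le1$ and consider Lipschitz $C^1$ functions with
$$-1-t\|x\|^2-\|y\|^2\le\theta(x,y)\le1+\|x\|^2+t\|y\|^2 .$$
On $\mathbb R^m\times\mathbb R^m$, theorem 1 gives $\inf\|\nabla\theta\|\le(8t/(1+t))^{1/2}$, whatever $m$ is. The case $t=1$, with bound $2$, is the closing example of [2]. On $\ell_2\times\ell_2$, corollary 3 shows that the best bound is $2$ for every $t$, so tightening the sandwich gains nothing.

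The lower bound in (2) comes from the following construction.

**THEOREM 4.** There is a tame function $p:\ell_2\times\ell_2\to\mathbb R$, vanishing outside the unit ball, such that
$$f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-p(x,y)$$
satisfies $\inf\|\nabla f\|>0$.

Thus this nondegenerate saddle can be removed locally, leaving not even a Palais–Smale sequence. By the sandwich theorem of critical point theory (see [4]), that is impossible if either factor is finite-dimensional.

We now indicate the closest earlier work. Lewis and Ralph derived theorem 1 from the Clarke–Ledyaev mean value inequality. An approximate form of that inequality holds in Banach space when one of its two sets is compact [5]; see [6] for a point and a set in Hilbert space. Further sandwich theorems appear in [7, 8]. Hamamdjiev and Ivanov [9] allow two noncompact sets, but they compare the infima of a subgradient over the two sets, which does not give separation. Schechter [4] allows two infinite-dimensional subspaces under an extra continuity assumption on the gradient. We know of no earlier determination of the loss in (1).

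Critical points can be removed by uniform approximation in Hilbert space [10], but that result gives no uniform lower bound on the gradient. A different kind of flexibility at critical points of infinite index and coindex is proved in [11]. Our proof of theorem 4 adapts a device that Bernasconi and Castiglioni [12] introduced for the complexity of min-max problems, in the form given in [13]. Section 3 specifies what is borrowed.

## 2. A TWO-POINT INEQUALITY

The next result gives the inequality "$\le$" in (2). Its proof is the flow and fixed point method of [5], applied to $\theta(x)-\theta(y)$ with starting points on the diagonal.

**PROPOSITION 5.** If $\Phi$ and $\Psi$ are bounded on bounded sets, then for every separator $\theta$ there is an admissible pair with all its terms in $\partial\theta(H)$.

*Proof.* Let $L$ be a Lipschitz constant for $\theta$. Let $\Pi$ be an orthogonal projection of finite rank, and let $K$ be the closed ball of radius $n$ in its range. We claim that some $\xi,\eta\in\partial\theta(H)$ satisfy
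$$\Phi(\xi)+\Psi(\eta)+n\|\Pi(\xi-\eta)\|\le0. \tag{3}$$

Suppose not. The left side of (3) is the supremum of
$$\langle\xi,a-k\rangle-\langle\eta,b-k\rangle-\alpha-\beta$$
over $w=(a,\alpha,b,\beta,k)$ in the convex set $W=\operatorname{epi}\phi\times\operatorname{epi}\psi\times K$. It is weakly lower semicontinuous, so it has a positive minimum on each of the weakly compact convex sets $\partial\theta(x)\times\partial\theta(y)$. By the minimax theorem, for each $(x,y)$ there is $w\in W$ with
$$-\theta^\circ(x;k-a)-\theta^\circ(y;b-k)>\alpha+\beta, \tag{4}$$
where $\theta^\circ$ is the Clarke directional derivative. Condition (4) is open in $(x,y)$ and convex in $w$.

It also confines $w$ to a fixed bounded set. Indeed, if $R$ bounds $\Phi$ and $\Psi$ on the ball of radius $L+1$, then
$$\alpha\ge(L+1)\|a\|-R,\qquad \beta\ge(L+1)\|b\|-R,\qquad \alpha+\beta<L(\|a\|+\|b\|+2n).$$
A locally Lipschitz partition of unity therefore gives a bounded, locally Lipschitz map $w:H\times H\to W$ satisfying (4) everywhere.

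For $z\in K$, solve
$$\dot x=a(x,y)-k(x,y),\qquad \dot y=b(x,y)-k(x,y),\qquad x(0)=y(0)=z .$$
The map $z\mapsto\int_0^1k\,dt$ sends $K$ continuously into itself, so it has a fixed point. For the corresponding solution, $x(1)=\int_0^1a\,dt$ and $y(1)=\int_0^1b\,dt$. By (4), the derivative of $\theta(x(t))-\theta(y(t))$ exceeds $\alpha+\beta$ almost everywhere. Since the epigraphs are closed and convex,
$$\theta(x(1))-\theta(y(1))>\int_0^1(\alpha+\beta)\,dt\ge\phi(x(1))+\psi(y(1)).$$
This contradicts $\phi\ge\theta\ge-\psi$, and proves the claim.

Apply the claim for each $n$, with projections $\Pi_n$ converging strongly to the identity. The resulting vectors $\xi_n,\eta_n$ have norm at most $L$. By (3), $\Phi(\xi_n)+\Psi(\eta_n)\le0$ and $\|\Pi_n(\xi_n-\eta_n)\|=O(1/n)$. Hence they form an admissible pair. ■

## 3. REMOVING A SADDLE POINT

Fix a nondecreasing $C^\infty$ function $\chi$ on $\mathbb R$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

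Bounded Lipschitz maps without approximate fixed points are well known [14, 15]. We need one that is tame, takes sparse values, and moves every point by a definite amount in a single coordinate. As in [16], we arrange two opposite motions along a path.

**LEMMA 6.** There is a tame map $S=(S_n)_{n\ge1}:\ell_2\to\ell_2$ with the following properties.

(i) Each $S_n$ takes values in $[0,24]$. On any open ball of radius $1/2$, all but at most four of the $S_n$ vanish identically.

(ii) $\partial S/\partial w_j=0$ wherever $w_j>7$.

(iii) For every $w\in\ell_2$ there is an $n$ with $|w_n-S_n(w)|\ge1$.

*Proof.* For $k\ge1$ and $J\subset\mathbb N$, put
$$E_{k,J}(w)=1-\chi(s(w)),\qquad\text{where } s(w)=\sum_{j\in J}\chi(w_j-k).$$
The sum is locally finite. The function $E_{k,J}$ equals $1$ if $w_j\le k$ for all $j\in J$, and equals $0$ if $w_j\ge k+1$ for some $j\in J$.

These functions are tame, uniformly in $k$ and $J$. It suffices to check this where $s\le1$. There the inequality $(\chi')^2\le2\|\chi''\|_\infty\chi$, valid because $\chi\ge0$, gives $\|\nabla s\|^2\le2\|\chi''\|_\infty$. For $r\ge2$, the $r$th derivative of $s$ is a diagonal form of norm at most $\|\chi^{(r)}\|_\infty$.

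Now set
$$I_n=E_{1,\{j:|j-n|\ge2\}},\quad b=E_{5,\mathbb N},\quad c=E_{6,\mathbb N},\quad \beta_j=\chi(w_j-3),\quad\gamma_j=\chi(w_j-4),$$
and define
$$S_1=8I_1\,[\,b+b\beta_2+c\gamma_1],\qquad S_n=8I_n\,[(1-b)\beta_{n-1}+b\beta_{n+1}+c\gamma_n]\quad(n\ge2).$$
The bounds in (i) are clear, as is (ii).

Suppose that $n,m\ge2$, $\|w-w'\|<1$, $S_n(w)\neq0$ and $S_m(w')\ne0$. Then $w_j>3$ for some $j$ with $|j-n|\le1$. Thus $w'_j>2$, and $I_m(w')\ne0$ forces $|j-m|\le1$. Hence $|n-m|\le2$, which proves (i). Since the coordinates are uniformly tame, it follows that $S$ is tame.

For (iii), suppose that $|w_n-S_n(w)|<1$ for all $n$. Call $n$ *active* if $S_n(w)>0$. There are finitely many active indices, and $w_n<1$ for all the others. The definition of $I_n$ gives two facts. If $w_n\ge2$, then every active index is within $1$ of $n$. If every active index is within $1$ of $n$, then $I_n=1$. Let $\sigma=\sup_jw_j$.

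*Case $\sigma<5$.* Here $b=1$. If no index other than $1$ is active, then $S_1\ge8$, so $w_1>7$, which is false. Otherwise let $n\ge2$ be the largest active index. Since $\beta_{n+1}=0$, we have $\gamma_n>0$, so $w_n>4$ and $\beta_n=1$. Only $n-1$ and $n$ can be active. Thus $I_{n-1}=1$ and $S_{n-1}\ge8$, again a contradiction.

*Case $5\le\sigma\le6$.* Choose $n$ with $w_n=\sigma$. Then $I_n=c=\gamma_n=1$, so $S_n\ge8$, a contradiction.

*Case $\sigma>6$.* Here $b=0$, and there is a smallest active index $n$. If $n\ge2$ then $\beta_{n-1}=0$, so in any event $c\gamma_n>0$. Thus $\sigma<7$ and $w_n>4$. Only $n$ and $n+1$ can be active, so $I_{n+1}=\beta_n=1$ and $S_{n+1}\ge8$. This contradicts $\sigma<7$. ■

The function in the next proof has the same form as the objective in [13, section 6], which follows [12]. Blocks of variables carry copies of a fixed point problem, and each block is switched on or off according to the norms of the blocks. An arithmetic progression of quadratic weights ensures that, in some copy, the term coming from differentiating the switches is nearly cancelled. The estimates in those papers deteriorate with the dimension. Lemma 6 lets us use infinitely many blocks with uniform estimates, and then cut off the perturbation.

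*Proof of theorem 4.* Let $N$ be a positive integer, chosen below. Let $V$ be the Hilbert sum of copies of $\ell_2$ indexed by the pairs of integers $(j,i)$ with $j\ge1$ and $|i|\le N$. For $v\in V$ write $v_j=(v_{ji})_i$ and $\rho=\rho(v)=(\|v_j\|^2)_j\in\ell_2$. For $w\in\ell_2$ put $\lambda_j(w)=\chi(S_j(w)-w_j)$. On $V\times V$ define
$$q(u,v)=\langle u,v\rangle+\frac1{10}\sum_{j,i}i\,\|v_{ji}\|^2,\qquad h_j(u,v)=\sum_i\langle S(u_{ji}),v_{ji}\rangle,\qquad g=\sum_j\lambda_j(\rho)\,h_j .$$

If $\lambda_j$ or its gradient is nonzero at $\rho$, then $0\le\rho_j<S_j(\rho)\le24$. By lemma 6(i), locally there are at most four such $j$. Since $\|S\|\le48$, each of them satisfies
$$\|v_j\|\le5,\qquad |h_j|\le240\sqrt{2N+1}.$$
Hence $g$ is bounded and $C^\infty$, and each of its derivatives is bounded on bounded sets. Its gradient is given by
$$\nabla_{u_{ji}}g=\lambda_j(\rho)\,S'(u_{ji})^*v_{ji},\qquad \nabla_{v_{ji}}g=\lambda_j(\rho)\,S(u_{ji})+\mu_jv_{ji}, \tag{5}$$
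where $\mu=2\sum_kh_k\nabla\lambda_k(\rho)\in\ell_2$.

The gradients $\nabla\lambda_k$ are uniformly bounded, so $\|\mu\|\le C\sqrt{2N+1}$ with $C$ independent of $N$. Fix $N$ so large that $\|\mu\|\le N/5$ everywhere. By lemma 6(ii) and the bound $S_j\le24$, we have $\mu_j=0$ whenever $\|v_j\|>5$. Thus (5) shows that $\nabla g$ is bounded on the whole space.

We claim that
$$\|\nabla(q-g)\|\ge\tfrac12\quad\text{everywhere}. \tag{6}$$
Given $(u,v)$, use lemma 6(iii) to choose $j$ with $|\rho_j-S_j(\rho)|\ge1$. If $\rho_j\ge S_j(\rho)+1$, then $\lambda_j(\rho)=0$. In this case $\nabla_{u_j}(q-g)=v_j$, which has norm at least $1$.

Otherwise $\lambda_j(\rho)=1$ and $\|v_j\|\le5$. Choose $i$ with $|i|\le N$ and $|i/5-\mu_j|\le1/10$. Then
$$\nabla_{v_{ji}}(q-g)=u_{ji}-S(u_{ji})+(i/5-\mu_j)\,v_{ji},$$
which has norm at least $1/2$, by a second use of lemma 6(iii). This proves (6).

Write $z=(u,v)$, and for $R\ge1$ let $g_R(z)=\chi(R+1-\|z\|)\,g(z)$. This function is tame, has bounded support, and equals $g$ for $\|z\|\le R$. Its gradient is bounded independently of $R$. The linear map $\nabla q$ is invertible, so $\|\nabla q(z)\|\to\infty$ as $\|z\|\to\infty$. Hence, for large $R$, (6) holds with $g_R$ in place of $g$.

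Finally, put $\tilde u_{ji}=u_{ji}+iv_{ji}/10$, $x=(\tilde u+v)/\sqrt2$ and $y=(\tilde u-v)/\sqrt2$. This change of variables is a linear isomorphism, so it preserves the existence of a positive lower bound for the gradient. It gives
$$q=\langle\tilde u,v\rangle=\tfrac12\|x\|^2-\tfrac12\|y\|^2 .$$
Identify $V$ with $\ell_2$, regard $g_R$ as a function of $(x,y)$, and take $p(x,y)=t^{-2}g_R(tx,ty)$ with $t$ large. ■

The gradient bound in theorem 4 is small and unspecified. Because the perturbation is local, we can nevertheless obtain a sharp constant, by steepening the function and then truncating it.

**PROPOSITION 7.** There is a tame function $\Theta$ on $\ell_2\times\ell_2$ such that, everywhere,
$$-1-\|y\|\le\Theta(x,y)\le1+\|x\|\qquad\text{and}\qquad\max\{\|\nabla_x\Theta\|,\|\nabla_y\Theta\|\}\ge1 .$$

*Proof.* Choose a $C^\infty$ convex function $h$ on $[0,\infty)$ that equals $r^2/2$ for $r\le1$ and is affine for large $r$. With $p$ as in theorem 4, put
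$$F(x,y)=M\,[\,h(\|x\|)-h(\|y\|)-p(x,y)\,].$$
This function is tame. On the unit ball it equals $Mf$. Outside that ball, its partial gradients have norms $Mh'(\|x\|)$ and $Mh'(\|y\|)$. We may therefore fix $M\ge1$ so that $\|\nabla F\|\ge2$ everywhere. Next fix $a>0$ such that $F<a$ when $\|x\|\le1$, and $F>-a$ when $\|y\|\le1$.

Let $\omega(t)=\int_{-\infty}^t\chi$, so that $\omega(t)=0$ for $t\le0$ and $t-1\le\omega(t)\le t$ for $t\ge0$. Define
$$\Theta_0=F-\omega(F-a-\|x\|)+\omega(-F-a-\|y\|).$$
The second term vanishes for $\|x\|\le1$ and the third for $\|y\|\le1$, so $\Theta_0$ is tame.

Where $t=F-a-\|x\|$ is positive, we have $\|x\|>1$ and the third term vanishes. There $a+\|x\|\le\Theta_0\le a+1+\|x\|$, and
$$\nabla_x\Theta_0=\big[(1-\chi(t))\,Mh'(\|x\|)+\chi(t)\big]\frac{x}{\|x\|}$$
has norm at least $1$. Symmetrically, where $F<-a-\|y\|$ we have $-a-1-\|y\|\le\Theta_0\le-a-\|y\|$ and $\|\nabla_y\Theta_0\|\ge1$. At all other points, $\Theta_0=F$ lies between $-a-\|y\|$ and $a+\|x\|$, and $\nabla\Theta_0=\nabla F$.

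The function $\Theta(z)=\Theta_0((a+1)z)/(a+1)$ has the required properties. ■

## 4. THE PROOF OF THEOREM 2

Every separator that we need comes from the single function $\Theta$, by a linear substitution, a scaling and the addition of an affine function. The next lemma supplies the substitution. We write $(e_n)$ for the standard basis of $\ell_2$.

**LEMMA 8.** Let $u\in H$, and let $(g_n)$ and $(h_n)$ be weakly null sequences in $H$. Let $\mathcal F$ be a finite family of functions of quadratic type, and let $\Lambda\ge1$ and $\varepsilon>0$. Then there is a bounded linear map $T:\ell_2\times\ell_2\to H$ such that $T(e_1,0)$ is one of the $g_n$, $T(0,e_1)$ is one of the $h_n$, and
$$|F(u+T(s,t))-F(u+T(s',t'))|\le\varepsilon$$
whenever $F\in\mathcal F$, $\|s\|=\|s'\|\le\Lambda$ and $\|t\|=\|t'\|\le\Lambda$.

*Proof.* Let $M$ bound both sequences. Put $R=\|u\|+2\Lambda(M+2)$ and $\delta=1/(12\Lambda^2)$. Choose polynomials $\pi_1,\dots,\pi_m$ that serve every $F\in\mathcal F$ for this $R$ and $\varepsilon$, and let $\pi_0=\|\cdot\|^2$. Write
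$$\pi_i(u+v)=\pi_i(u)+\langle l_i,v\rangle+\langle Q_iv,v\rangle$$
with $Q_i$ self-adjoint. Passing to subsequences, assume that $\langle Q_ig_n,g_n\rangle$ and $\langle Q_ih_n,h_n\rangle$ converge to limits $\alpha_i$ and $\beta_i$, and stay within $\delta$ of those limits.

By weak convergence we can choose $f_1,f_2,\dots$ inductively, alternately from $(g_n)$ and $(h_n)$, so that for all $i$ and all $j\ne k$,
$$|\langle l_i,f_k\rangle|\le\delta2^{-k},\qquad|\langle Q_if_j,f_k\rangle|\le\delta2^{-j-k}.$$
For finitely supported $z=(s,t)$, put $Tz=\sum_k(s_kf_{2k-1}+t_kf_{2k})$. Then
$$|\langle l_i,Tz\rangle|\le\delta\|z\|,\qquad\big|\langle Q_iTz,Tz\rangle-\alpha_i\|s\|^2-\beta_i\|t\|^2\big|\le2\delta\|z\|^2 .$$
The case $i=0$ shows that $T$ extends to an operator of norm at most $M+2$, and the estimates extend with it.

If $\|s\|,\|t\|\le\Lambda$, then $\|u+Tz\|\le R$, and $\pi_i(u+Tz)$ is within $6\delta\Lambda^2=1/2$ of $\pi_i(u)+\alpha_i\|s\|^2+\beta_i\|t\|^2$. The conclusion follows from the choice of the $\pi_i$. ■

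*Proof of theorem 2.* Proposition 5 gives "$\le$". For the converse, take an admissible pair and a real number
$$\gamma<\liminf_n\,\min\{G(\xi_n),G(\eta_n)\}. \tag{7}$$
We construct a tame separator $\theta$ with $G(\nabla\theta)\ge\gamma$ everywhere.

Replace $\xi_n$ and $\eta_n$ by $(1-\tau)\xi_n+\tau u_0$ and $(1-\tau)\eta_n+\tau u_0$. For small $\tau>0$ this preserves (7), since $G$ is uniformly continuous on balls. By convexity it makes $\limsup[\Phi(\xi_n)+\Psi(\eta_n)]$ strictly negative. After passing to a subsequence, both sequences have the same weak limit $u$, and there are $r\in\mathbb R$ and $\varepsilon>0$ such that, for all $n$,
$$\Phi(\xi_n)\le-r-2\varepsilon,\qquad\Psi(\eta_n)\le r-2\varepsilon,\qquad \min\{G(\xi_n),G(\eta_n)\}\ge\gamma+2\varepsilon .$$

Apply lemma 8 with $g_n=\xi_n-u$, $h_n=\eta_n-u$, $\mathcal F=\{\Phi,\Psi,G\}$ and $\Lambda=\sup\|\nabla\Theta\|$. For all unit vectors $s$ and $t$ we obtain
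$$\Phi(u+T(s,0))\le-r-\varepsilon,\qquad\Psi(u+T(0,t))\le r-\varepsilon, \tag{8}$$
$$G(u+T(s,0))\ge\gamma+\varepsilon,\qquad G(u+T(0,t))\ge\gamma+\varepsilon. \tag{9}$$
Define the tame function
$$\theta(c)=r+\langle u,c\rangle+\varepsilon\,\Theta(T^*c/\varepsilon).$$
By proposition 7, (8) and the Fenchel–Young inequality,
$$\theta(c)\le r+\varepsilon+\sup_{\|s\|=1}\langle u+T(s,0),c\rangle\le\phi(c),$$
$$-\theta(c)\le-r+\varepsilon+\sup_{\|t\|=1}\langle-u-T(0,t),c\rangle\le\psi(c).$$
Thus $\theta$ is a separator.

Each value of $\nabla\theta$ has the form $u+T(s,t)$, where $1\le\max\{\|s\|,\|t\|\}\le\Lambda$. Suppose that $\|s\|\ge1$; the other case is symmetric. Then $(s/\|s\|,0)$ lies in the convex hull of the four points $(\pm s,\pm t)$. By (9), convexity and lemma 8,
$$\gamma+\varepsilon\le\max G(u+T(\pm s,\pm t))\le G(u+T(s,t))+\varepsilon .$$
Hence $G(\nabla\theta)\ge\gamma$ everywhere. ■

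## 5. QUADRATICS AND ELLIPSOIDS

*Proof of corollary 3.* Put $D=A^{-1}+B^{-1}$ and $P=D^{-1/2}A^{-1}D^{-1/2}$. Both $P$ and $I-P$ are positive and invertible, and $P$ is similar to $A^{-1}D^{-1}=(A+B)^{-1}B$. The least and greatest points $p_-$ and $p_+$ of its essential spectrum therefore lie in $(0,1)$, and $d=p_+-p_-$. In the variable $\zeta=D^{1/2}\xi$,
$$\Phi=\tfrac12\langle P\zeta,\zeta\rangle-k,\qquad\Psi=\tfrac12\langle(I-P)\zeta,\zeta\rangle-k .$$
Theorem 2 applies with $u_0=0$ and $G=\Phi+\Psi=\tfrac12\|\zeta\|^2-2k$.

In this variable, a subsequence of any admissible pair has the form $(w+g_n)$, $(w+h_n)$, where $g_n$ and $h_n$ are weakly null, $\|g_n\|^2\to\alpha$ and $\|h_n\|^2\to\beta$. The spectral theorem gives
$$\liminf\langle Pg_n,g_n\rangle\ge p_-\alpha,\qquad\liminf\langle(I-P)h_n,h_n\rangle\ge(1-p_+)\beta .$$
Admissibility now yields
$$4k\ge\|w\|^2+p_-\alpha+(1-p_+)\beta\ge(1-d)\big(\|w\|^2+\min\{\alpha,\beta\}\big).$$
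Hence the right side of (2) is at most $2k/(1-d)-2k=2kd/(1-d)$. This value is attained by taking $w=0$ and letting $g_n$ and $h_n$ be Weyl sequences for $p_-$ and $p_+$, scaled so that $\alpha=\beta=4k/(1-d)$.

Finally, $d=0$ means that $P-pI$ is compact for some $p\in(0,1)$. This is equivalent to compactness of $(1-p)A^{-1}-pB^{-1}$, and hence of $(1-p)B-pA$. ■

The same argument decides when the two-set inequality of [5] holds approximately for a pair of ellipsoids, if the mean value point may lie anywhere in $H$.

**COROLLARY 9.** Let $U$ be the closed unit ball of $H$, and let $A$ and $B$ be bounded, positive semidefinite self-adjoint operators. Put $X=x_0+A^{1/2}U$ and $Y=y_0+B^{1/2}U$, where $x_0,y_0\in H$. The following are equivalent.

(a) For every Lipschitz $f:H\to\mathbb R$ and every $\varepsilon>0$, some $\zeta\in\partial f(H)$ satisfies
$$\langle\zeta,y-x\rangle\ge\inf_Yf-\sup_Xf-\varepsilon\qquad\text{for all }x\in X,\ y\in Y.$$

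(b) Some nontrivial linear combination of $A$ and $B$ is compact.

*Proof.* Write $|\xi|_A=\langle A\xi,\xi\rangle^{1/2}$, and similarly for $B$. Let $\phi=a+\delta_X$ and $\psi=-b+\delta_Y$, where $\delta_X,\delta_Y$ are indicator functions and $a,b\in\mathbb R$. Then
$$\Phi(\xi)=|\xi|_A+\langle x_0,\xi\rangle-a,\qquad\Psi(\xi)=|\xi|_B-\langle y_0,\xi\rangle+b,$$
and $G=\Phi+\Psi$ satisfies $G(\xi)=b-a-\inf_{x\in X,\,y\in Y}\langle\xi,y-x\rangle$.

Assume (b). By symmetry we may suppose that $B-tA$ is compact. We may also take $t\ge0$, since $t<0$ makes $B$ itself compact. With $a=\sup_Xf$ and $b=\inf_Yf$, the function $f$ is a separator. Take the pair given by proposition 5, and pass to a subsequence along which $\xi_n$ and $\eta_n$ converge weakly and their seminorms converge. Compactness gives
$$\lim\big(|\xi_n|_B^2-|\eta_n|_B^2\big)=t\lim\big(|\xi_n|_A^2-|\eta_n|_A^2\big).$$
So either $\lim|\eta_n|_A\le\lim|\xi_n|_A$ or $\lim|\xi_n|_B\le\lim|\eta_n|_B$. In the first case $\lim G(\eta_n)\le0$, and in the second $\lim G(\xi_n)\le0$. Either gives (a).

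Now suppose that (b) fails. Since $A+B$ is not compact, there is a weakly null sequence with $|g_n|_A\to\alpha$ and $|g_n|_B\to1-\alpha$, for some $\alpha\in[0,1]$. Since $(1-\alpha)^2A-\alpha^2B$ is not compact, there is another with $|h_n|_A\to\beta$ and $|h_n|_B\to1-\beta$, where $\beta\ne\alpha$. Exchanging them if necessary, assume that $d=\beta-\alpha>0$.

Take $a=1$ and $b=0$, so that $G(0)<0$. The sequences $(1+d)g_n$ and $(1+d)h_n$ form an admissible pair, because $(1+d)(1-d)\le1$. Along both of them $G\to d$. Theorem 2 gives a tame $f$ with $\inf_Yf-\sup_Xf\ge-1$ and $G(\nabla f)\ge d/2$ everywhere. This contradicts (a). ■

We finish by showing that (2) can fail for a Lipschitz convex test function $G$ that is not of quadratic type, even when $\phi$ and $\psi$ are quadratics.

*Example.* On $H=\ell_2\times\ell_2$ let $G=\|\cdot\|_\infty$, and let
$$\phi(x,y)=\tfrac12+\tfrac12\|x\|^2+\tfrac14\|y\|^2,\qquad\psi(x,y)=\tfrac12+\tfrac14\|x\|^2+\tfrac12\|y\|^2 .$$
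The sequences $(e_n,0)$ and $(0,e_n)$ form an admissible pair, so the right side of (2) is at least $1$. We show that the left side is at most $1-\delta$, where $\delta=1/1000$.

Suppose that a separator has $G\ge1-\delta$ on $\partial\theta(H)$. The minimax and partition of unity argument of proposition 5 gives a locally Lipschitz field $V$ with $\|V\|_1\le1$ and $\langle\xi,V(c)\rangle>1-2\delta$ for all $\xi\in\partial\theta(c)$. Let $v(c)$ and $v'(c)$ be the displacements of $c$ under its flow at times $1$ and $-1$. These are continuous maps into $H$, with $\ell_1$ norm at most $1$, and
$$\phi(c+v)+\psi(c+v')\ge\theta(c+v)-\theta(c+v')\ge2-4\delta. \tag{10}$$

Put $r=1/100$ and $\kappa=8(r+\delta)$, and let $\|c\|\le r$. Removing $c$ changes each term on the left of (10) by at most $2r$. Also $\phi(v),\psi(v')\le1$, so both are at least $1-\kappa/2$. Since $\|v\|_\infty\ge\|v\|^2\ge1-\kappa$, the vector $v$ is within $2\kappa$ of a signed basis vector $a$. The lower bound on $\phi(v)$ places $a$ in the first factor. Likewise, $v'$ is within $2\kappa$ of a signed basis vector in the second factor.

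Distinct signed basis vectors are more than $4\kappa$ apart, so by continuity $a$ is the same for all $\|c\|\le r$. Taking $c=-ra$ gives
$$\phi(c+v)+\psi(c+v')\le\big[1-r(1-2\kappa)+\tfrac12r^2\big]+\big[1+r\kappa+\tfrac14r^2\big]<2-4\delta,$$
which contradicts (10).
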